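# On the Bayes-Optimal Error of Extensive-Rank Matrix Estimation from Entrywise Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion, one-bit matrix estimation and latent space graph models all ask for the inner products of $n$ hidden vectors in $\mathbb R^d$, given observations made one pair at a time. When $d$ is proportional to $n$, the optimal error has been known for a fully observed matrix with additive Gaussian noise. A replica solution for general observation channels was proposed in 2016 and later found to be incorrect.

We determine the limiting mutual information and minimum mean squared error for Gaussian latent vectors, at every ratio $d/n$ and every fraction of observed entries, for all log-concave channels that satisfy a mild regularity condition. Both limits come from the unique solution of a scalar equation. The optimal error is attained, to any fixed accuracy, with a constant number of eigendecompositions. In particular, a Wishart matrix of linear rank can be completed in polynomial time, with arbitrarily small error, at every sampling rate above the degrees-of-freedom limit. We also obtain the entropy and the optimal reconstruction error of dense random geometric graphs in proportional dimension.

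## 1 Introduction

Many models in machine learning (ML) explain pairwise data by inner products of latent vectors. The observations are often incomplete, quantized or binary, as in recommender systems and networks. For such models, error bounds are known up to constant or logarithmic factors (Candès and Recht, 2009; Keshavan et al., 2010; Davenport et al., 2014). At fixed rank, exact Bayes errors are also available (Lesieur et al., 2015; Lelarge and Miolane, 2019).

When the rank is proportional to the matrix size, the numbers of unknowns and of observations are both of order $n^2$. Constants then decide whether recovery is possible at all. Kabashima et al. (2016) formulated this *extensive-rank* problem for a general entrywise channel and proposed a replica solution. Maillard et al. (2022) showed, by a perturbative expansion, that this solution omits terms that do not vanish.

The additive Gaussian channel can be solved because it preserves rotational invariance (Bun et al., 2016; Maillard et al., 2022; Pourkamali et al., 2024). Missing entries and nonlinear observations destroy this invariance: the prior is simple in the eigenbasis, while the likelihood is simple in the coordinate basis. In this paper, we solve the symmetric problem with Gaussian factors and a log-concave likelihood by following both descriptions at once.

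### 1.1 Our Contribution

1. Theorem 1 gives the limiting mutual information and minimum mean squared error (MMSE). The lower bound applies to all estimators, and a polynomial-time procedure matches it.
2. Corollary 1 shows that completion at rank $\kappa n$ is possible in polynomial time at every sampling rate above $2\kappa-\kappa^2$, and gives the exact sensitivity to noise. Corollary 2 gives the entropy and MMSE of random geometric graphs.
3. Proposition 1 rules out a first-order phase transition at every rank. This includes $d<n$, where the prior is supported on a nonconvex set. The proof rests on the monotonicity of the optimal eigenvalue shrinker.

### 1.2 Related Work

**Extensive-rank inference.** We use the Gaussian-channel formula of Pourkamali et al. (2024) as a boundary condition. Maillard et al. (2024) and Nguyen et al. (2026) study random quadratic measurements, whose law is rotationally invariant. The recent preprint *Denoising Rotationally Invariant Matrices beyond Gaussian Noise* (arXiv:2612.43216) concerns non-Gaussian noise. We have not made a detailed comparison with it, and it may overlap with our results for additive channels.

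**Random geometric graphs.** Spectral methods recover latent inner products in sufficiently low dimension (Li and Schramm, 2023). At constant edge density, consistent recovery is impossible once $d\gtrsim n$ (Mao and Zhang, 2024). We compute the optimal error throughout the regime $d\asymp n$.

**Entrywise functions of random matrices.** The nonlinear part of an entrywise function behaves like a Wigner matrix (Cheng and Singer, 2013; Speicher and Wendel, 2024). To iterate this principle we use graph matrices (Ahn et al., 2016). Their Gaussian behavior goes back to Janson (1994); see also Jones and Pesenti (2024). Potechin and Xu (2026) establish semicircular behavior and freeness for a family of graph matrices. We prove the version that we need.

**Message passing and area arguments.** Our iteration follows the design of orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Our formula has the form predicted for rotationally invariant designs by Kabashima (2008). The idea of proving optimality by integrating algorithmic bounds comes from coding theory (Méasson et al., 2008), and was used at rank one by Deshpande and Montanari (2014).

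*Notations.* Put $N=n(n-1)/2$. Logarithms are natural, and $\varphi,\Phi$ are the standard normal density and distribution function. A GOE matrix has off-diagonal variance $1/n$ and diagonal variance $2/n$.

## 2 Setup and Preliminaries

**Definition 1 (Observation model).** Let $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_n]\in\mathbb R^{d\times n}$ have independent standard normal entries, with $d/n\to\kappa\in(0,\infty)$. Set
$$x_{ij}=\mathbf z_i^\top\mathbf z_j/\sqrt d\quad(i\ne j),\qquad \mathbf X=(\mathbf Z^\top\mathbf Z-d\,\mathbf I)/\sqrt{nd}.$$
Given $\mathbf Z$, draw $y_{ij}\sim P(\cdot\mid x_{ij})$ independently for $i<j$. Each $y_{ij}$ is revealed independently with probability $\rho\in[0,1]$, and $\mathbf Y$ denotes the revealed array. Define
$$\mathrm{MMSE}_n=\frac1N\sum_{i<j}\mathbb E\big(x_{ij}-\mathbb E[x_{ij}\mid\mathbf Y]\big)^2.$$

**Assumption 1 (Log-concave channel).** $P(y\mid x)$ is a density with respect to a $\sigma$-finite measure on a standard Borel space, and:

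1. $x\mapsto P(y\mid x)$ is log-concave for each $y$, with the value zero allowed;
2. either the output alphabet is finite, or $\mathrm{KL}(P(\cdot\mid x)\,\|\,P(\cdot\mid x'))\le C(x-x')^2$ for all $x,x'$.

Examples include hard thresholds, finite interval quantizers, logistic and probit responses, and additive Gaussian, Laplace or logistic noise.

The answer combines two simpler estimation problems.

**Definition 2 (Entrywise problem).** For $v\in(0,1]$, draw $\omega\sim\mathcal N(0,1-v)$, then $x\sim\mathcal N(\omega,v)$, then $y\sim P(\cdot\mid x)$. Set
$$m_{\rm e}(v)=\mathbb E\operatorname{Var}(x\mid y,\omega),\qquad I_{\rm e}(v)=I(x;y\mid\omega).$$

**Definition 3 (Spectral problem).** For $a\ge0$ and $\lambda\in\mathbb R$, consider the cubic
$$w^3-(a+\lambda)w^2+(a\lambda+1-\kappa)w-a=0.\tag{1}$$
If it has a root $w_a(\lambda)$ with negative imaginary part, put $p_a(\lambda)=-\operatorname{Im}w_a(\lambda)/\pi$. Otherwise put $p_a(\lambda)=0$. For $\gamma>0$ and $a=\sqrt{\kappa/\gamma}$, set
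$$\chi(\gamma)=1-\frac{4\pi^2}{3}\int p_a^3,\qquad m_{\rm s}(\gamma)=\frac{\chi(\gamma)}\gamma,\qquad V(\gamma)=\frac{m_{\rm s}(\gamma)}{1-\chi(\gamma)},\qquad I_{\rm s}(\gamma)=\frac12\int_0^\gamma m_{\rm s}.$$
We put $\chi(0)=0$ and $m_{\rm s}(0)=V(0)=1$.

The functions $m_{\rm s}$ and $I_{\rm s}$ describe the estimation of $\mathbf X$ from $\sqrt\gamma\,\mathbf X$ plus GOE noise.

In the proofs we also reveal $\sqrt t\,x_{ij}$ plus standard normal noise for every pair. Together with the erasures, this gives a log-concave *augmented channel*. With $\tilde v=v/(1+tv)$, the two functions of Definition 2 for this channel are
$$E_{\rho,t}(v)=(1-\rho)\tilde v+\rho\,m_{\rm e}(\tilde v),\qquad I_{\rho,t}(v)=\tfrac12\log(1+tv)+\rho I_{\rm e}(\tilde v).\tag{2}$$

We write $f(\mathbf A)$ for $f$ applied to the eigenvalues of $\mathbf A$. We write $f[\mathbf A^1,\dots,\mathbf A^k]$ for the matrix with zero diagonal and off-diagonal entries $f(\sqrt nA^1_{ij},\dots,\sqrt nA^k_{ij})/\sqrt n$.

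**Definition 4 (Procedure).** A *procedure* starts from symmetric, zero-diagonal matrices whose $(i,j)$ entry is $n^{-1/2}$ times a bounded function of the observation at $ij$. It applies a fixed finite sequence of linear combinations, Lipschitz entrywise maps and Lipschitz spectral maps.

A procedure thus uses $O(1)$ eigendecompositions and $O(n^2)$ scalar function evaluations.

## 3 Main Technical Results

We first construct a limit space in which both kinds of maps can be computed. We then study the fixed-point equation and the iteration that solves it, and finally state the main theorem. All proofs are in Appendix A.

For a sequence $\mathbf A=(\mathbf A_n)$ of random matrices, let
$$\|\mathbf A\|=\limsup_n\big(n^{-1}\mathbb E\|\mathbf A_n\|_F^2\big)^{1/2}.$$
Let $\mathfrak M$ be the completed normed space that this seminorm defines. Let $\mathbf G$ be a GOE matrix. Let $u_{ij}=u_{ji}$ be independent uniform variables on $[0,1]$, independent of $\mathbf G$.

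**Lemma 1 (Joint entrywise and spectral limit).** There is a real Hilbert space $\mathcal H$ with closed subspaces $\mathcal G,\mathcal S$ such that
$$\mathcal S^\perp\subset\mathcal G,\qquad\mathcal G^\perp\subset\mathcal S,\tag{3}$$
and there is a linear isometry $\mathbf M:\mathbb R\mathbb 1\oplus\mathcal H\oplus\mathbb RI\to\mathfrak M$ with the following properties.

**(a)** $\mathbb R\mathbb 1\oplus\mathcal H$ is the $L^2$ space of a probability space, with constant function $\mathbb 1$. The elements of $\mathcal G$ are jointly Gaussian. They are independent of a uniform variable $u$ for which $\mathbf M(u)$ has off-diagonal entries $u_{ij}/\sqrt n$.

**(b)** $\mathbb RI\oplus\mathcal H$ is the full Fock space over $\mathcal S$. Its complexification is the $L^2$ space of a von Neumann algebra with unit $I$ and trace $\tau$, in which the adjoint corresponds to transposition. Orthonormal self-adjoint elements of $\mathcal S$ are free standard semicircular elements. There is a unit vector $g\in\mathcal G\cap\mathcal S$ with $\mathbf M(g)=\mathbf G$.

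**(c)** Let $f$ be $L$-Lipschitz. For $h_1,\dots,h_k$ in the space of (a),
$$\|f[\mathbf A^1,\dots,\mathbf A^k]-\mathbf M(f(h_1,\dots,h_k))\|\le L\sum_l\|\mathbf A^l-\mathbf M(h_l)\|.$$
For symmetric $\mathbf A$ and bounded self-adjoint $h$ in the space of (b), with $f(h)$ given by functional calculus,
$$\|f(\mathbf A)-\mathbf M(f(h))\|\le L\|\mathbf A-\mathbf M(h)\|.$$

By (3), removing the Gaussian component after an entrywise map leaves semicircular noise. Removing the semicircular component after a spectral map leaves Gaussian entries.

**Proposition 1 (Unique fixed point).** The function $\chi$ is continuous and strictly increasing, with
$$\lim_{\gamma\to\infty}\chi(\gamma)=\rho_c:=1-(1-\kappa)_+^2.$$
The function $V$ is continuous, positive and nonincreasing. Under Assumption 1, for each $\rho\in[0,1]$ and $t\ge0$, the system
$$m_{\rm s}(\gamma)=E_{\rho,t}(v)=\frac{v}{1+\gamma v}\tag{4}$$
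has exactly one solution $(\gamma_{\rho,t},v_{\rho,t})\in[0,\infty)\times(0,1]$. Both coordinates are continuous and monotone in each of $\rho$ and $t$.

Call $h$ *attainable* if procedures approximate $\mathbf M(h)$ arbitrarily well in $\mathfrak M$.

**Proposition 2 (State evolution).** The model with the augmented channel can be realized so that $\mathbf X=\mathbf M(x)$ for a unit vector $x\in\mathcal G$. Define
$$v_0=1,\qquad\gamma_k=\frac1{E_{\rho,t}(v_k)}-\frac1{v_k},\qquad v_{k+1}=V(\gamma_k).$$
Then $v_k\downarrow v_{\rho,t}$. For each $k$ there are attainable elements $\omega_k\in\mathcal G$ and $\hat x_k\in\mathcal H$ with
$$\omega_k\perp x-\omega_k,\qquad\|x-\omega_k\|^2=v_k,\qquad\|x-\hat x_k\|^2=E_{\rho,t}(v_k).$$

The iteration is given explicitly in (10) and (11). Our main result shows that no estimator improves on it.

**Theorem 1 (Mutual information and MMSE).** Let Assumption 1 hold, and let $(\gamma_*,v_*)$ be the unique solution of
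$$m_{\rm s}(\gamma)=(1-\rho)v+\rho\,m_{\rm e}(v)=\frac v{1+\gamma v}.$$
Then
$$\frac{I(\mathbf X;\mathbf Y)}N\to I_{\rm s}(\gamma_*)+\rho I_{\rm e}(v_*)-\frac12\log(1+\gamma_*v_*),\qquad \mathrm{MMSE}_n\to m_*:=m_{\rm s}(\gamma_*).$$
For every $\varepsilon>0$, some procedure has asymptotic mean squared error at most $m_*+\varepsilon$.

## 4 Optimal Error: Matrix Completion and Geometric Graphs

### 4.1 Completion at the Degrees-of-Freedom Limit

For $\kappa<1$, the positive semidefinite matrices of rank $d$ form a manifold of dimension $nd-d(d-1)/2\sim\rho_cN$. This count turns out to be the threshold for stable and efficient recovery.

**Corollary 1 (Completion threshold).** Let $\kappa<1$, and let the revealed entries carry additive Gaussian noise of variance $\Delta>0$. As $\Delta\to0$:

1. If $\rho>\rho_c$, then $m_*\sim\Delta\,\dfrac{\rho_c(1-\rho_c)}{\rho-\rho_c}$.
2. If $0<\rho<\rho_c$, then $m_*\to\rho/\chi^{-1}(\rho)>0$.

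If $\rho>\rho_c$ and the entries are revealed without noise, then for every $\varepsilon>0$ a randomized polynomial-time estimator has asymptotic mean squared error at most $\varepsilon$.

### 4.2 Optimal Reconstruction versus Spectral Methods

**Corollary 2 (Random geometric graphs).** Fix $\theta\in\mathbb R$, and join $i$ and $j$ when $x_{ij}>\theta$. Let $(\gamma_*,v_*)$ correspond to this channel with $\rho=1$. The entropy of the graph, divided by $N$, tends to
$$I_{\rm s}(\gamma_*)+\mathbb E\,h_2\!\left(\Phi\Big(\frac{\omega-\theta}{\sqrt{v_*}}\Big)\right)-\frac12\log(1+\gamma_*v_*),$$
where $h_2$ is the binary entropy and $\omega\sim\mathcal N(0,1-v_*)$. The MMSE tends to $m_*$, and
$$m_*\le\frac{\pi\kappa^2}{2\varphi(\theta)^2}.$$
The same conclusions hold when the $\mathbf z_i$ are uniform on the sphere of radius $\sqrt d$.

**Remark 1 (One spectral step is suboptimal).** Apply any fixed Lipschitz spectral map to the centered adjacency matrix, scaled by $n^{-1/2}$. For small $\kappa$, its limiting error is at least $c_\theta\kappa$, where $c_\theta>0$ does not depend on the map (Appendix A.6). The optimal error is $O(\kappa^2)$.

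## 5 Conclusion and Perspectives

For Gaussian latent vectors and log-concave observations, extensive-rank matrix estimation has an explicit optimal error and no gap between statistical and computational limits.

Our results do not cover rectangular factorizations, general non-Gaussian factors, or channels that are not log-concave. For the latter, (4) may have several solutions, and our two bounds need not meet. Recovery is in mean square throughout. Below $\rho_c$, we determine the noiseless error only in the order $n\to\infty$, then $\Delta\to0$.

## References

- Ahn, Medarametla, Potechin (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.
- Biane (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Bun, Allez, Bouchaud, Potters (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory.*
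- Candès, Recht (2009). Exact matrix completion via convex optimization. *Found. Comput. Math.*
- Cheng, Singer (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*
- Davenport, Plan, van den Berg, Wootters (2014). 1-bit matrix completion. *Inf. Inference.*
- Deshpande, Montanari (2014). Information-theoretically optimal sparse PCA. *ISIT.*
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
- Guo, Wu, Shamai, Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory.*
- Janson (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. AMS.*
- Jones, Pesenti (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.
- Kabashima (2008). Inference from correlated patterns. *J. Phys. Conf. Ser.*
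- Kabashima, Krzakala, Mézard, Sakata, Zdeborová (2016). Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Trans. Inf. Theory.*
- Keshavan, Montanari, Oh (2010). Matrix completion from a few entries. *IEEE Trans. Inf. Theory.*
- Lelarge, Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields.*
- Lesieur, Krzakala, Zdeborová (2015). MMSE of probabilistic low-rank matrix estimation. *Allerton.*
- Li, Schramm (2023). Spectral clustering in the Gaussian mixture block model. Preprint.
- Ma, Ping (2017). Orthogonal AMP. *IEEE Access.*
- Maillard, Krzakala, Mézard, Zdeborová (2022). Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*
- Maillard, Troiani, Martin, Krzakala, Zdeborová (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS.*
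- Mao, Zhang (2024). Impossibility of latent inner product recovery via rate distortion. *Allerton.*
- Méasson, Montanari, Urbanke (2008). Maxwell construction. *IEEE Trans. Inf. Theory.*
- Nguyen, Lu, Sen (2026). Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327.
- Potechin, Xu (2026). Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064.
- Pourkamali, Barbier, Macris (2024). Matrix inference in growing rank regimes. *IEEE Trans. Inf. Theory.*
- Rangan, Schniter, Fletcher (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory.*
- Sampford (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*
- Speicher, Wendel (2024). Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943.
- Voiculescu (1993, 1998). The analogues of entropy and of Fisher's information measure in free probability theory, I and V. *Comm. Math. Phys.*; *Invent. Math.*
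- Voiculescu, Dykema, Nica (1992). *Free Random Variables.* AMS.

---

# Supplementary Material

## A Mathematical Proofs

### A.1 Useful Lemmas

The first three lemmas are known results.

**Lemma 2 (Guo et al., 2005, 2011).** Let a square-integrable random vector $x$ be observed as $\sqrt s\,x$ plus standard Gaussian noise. The derivative in $s$ of the mutual information is half the total MMSE. For scalar $x$, the MMSE is continuous on $s\ge0$, and its derivative for $s>0$ is minus the expected squared posterior variance. The same identities hold conditionally on side information.

**Lemma 3 (Biane, 1997; Voiculescu, 1998).** Let $T=A+\zeta$, where $A$ is bounded and self-adjoint and $\zeta$ is a standard semicircular element free from $A$. Then $T$ has a continuous density $p$, and its Cauchy transform $w(z)=\tau((z-T)^{-1})$ extends continuously from the upper half-plane to $\mathbb R$. Moreover,
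$$\tau[\zeta\mid T]=2\operatorname{Re}w(T),\qquad\|\tau[\zeta\mid T]\|^2=\mathcal F(T):=\frac{4\pi^2}3\int p^3.$$
For a further free standard semicircular element $\zeta'$, the free Stam inequality gives $1/\mathcal F(T+\sqrt s\,\zeta')\ge1/\mathcal F(T)+s$.

**Lemma 4 (Pourkamali et al., 2024).** Let $\mathbf U_t=\sqrt t\,\mathbf X+\mathbf G'$ for an independent GOE matrix $\mathbf G'$, and let $\mu_t$ be its limiting spectral law. Then
$$\frac{I(\mathbf X;\mathbf U_t)}N\to\iint\log|\lambda-\lambda'|\,d\mu_t\,d\mu_t+\frac14=I_{\rm s}(t).$$

The last equality is the free de Bruijn identity (Voiculescu, 1993). We check in A.3 that the density of $\mu_t$ is a translate of $p_{\sqrt{\kappa/t}}$.

**Lemma 5 (Scalar channels).** Let $E=E_{\rho,t}$. The function $E$ is continuous on $(0,1]$, with $0<E(v)\le v$. Both $E(v)/v$ and $1/E(v)-1/v$ are nonincreasing. Furthermore,
$$\partial_vI_{\rho,t}=\frac{v-E(v)}{2v^2},\qquad\partial_tI_{\rho,t}=\frac{E(v)}2.\tag{5}$$
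As $v\to0$, we have $I_{\rm e}(v)\to0$ and $E(v)/v\to1$.

*Proof.* Knowing $\omega$ is equivalent to observing $x$ in Gaussian noise with signal-to-noise ratio $s=1/v-1$. The posterior of $x$ has a density proportional to a Gaussian density of variance $v$ times a log-concave function. Its variance $\sigma^2$ therefore lies in $(0,v]$ (Brascamp and Lieb, 1976). By Lemma 2,
$$\frac d{ds}\frac Ev=\mathbb E\sigma^2-\frac{\mathbb E\sigma^4}v\ge0,\qquad\frac d{ds}\Big(\frac1E-\frac1v\Big)=\frac{\mathbb E\sigma^4}{(\mathbb E\sigma^2)^2}-1\ge0.$$
The chain rule for information and Lemma 2 give $dI_{\rho,t}/ds=(E-v)/2$ and $\partial_tI_{\rho,t}=E/2$. This proves (5).

For a finite alphabet, $I_{\rm e}(0+)=0$ by martingale convergence. Otherwise, convexity of KL gives $I_{\rm e}(v)\le2Cv$. Finally, (5) shows that $\int_0^1(1-E(v)/v)\,dv/v$ is finite. Since $E(v)/v$ is monotone, it tends to $1$. ∎

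### A.2 Proof of Lemma 1

**Diagrams.** Put $b_{ij}=(\sqrt nG_{ij},u_{ij})$, and let $b=(g,u)$ have the same law. Choose an orthonormal polynomial basis $\psi_0=1,\psi_1=g,\psi_2,\dots$ of $L^2(b)$.

A *diagram* $D$ is a finite simple graph with two ordered terminals $\mathsf s\ne\mathsf t$ and edge labels in $\{1,2,\dots\}$, in which every vertex lies on a simple $\mathsf s$–$\mathsf t$ path. We identify isomorphic diagrams. If $D$ has $k$ interior (nonterminal) vertices, define for $i\ne j$
$$m_D(i,j)=n^{-k/2}\sum_\sigma\ \prod_{\{\alpha,\beta\}\in\mathrm{edges}(D)}\psi_{\mathrm{label}(\alpha\beta)}(b_{\sigma(\alpha)\sigma(\beta)}).$$
The sum runs over injective maps into $[n]$ with $\sigma(\mathsf s)=i$ and $\sigma(\mathsf t)=j$.

Let $\mathbf M(D)$ have off-diagonal entries $m_D(i,j)/\sqrt n$ and zero diagonal. Let $\mathbf M(\mathbb 1)$ have off-diagonal entries $1/\sqrt n$ and zero diagonal, and let $\mathbf M(I)=\mathbf I$. Exchanging the terminals gives a diagram $D^*$ with $\mathbf M(D^*)=\mathbf M(D)^\top$.

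Orthonormality of the labels gives
$$\mathbb Em_D(i,j)=0,\qquad\mathbb E\,m_D(i,j)m_{D'}(i,j)\to|\mathrm{Aut}(D)|\,\mathbf 1_{D=D'}=:\langle D,D'\rangle.$$
Let $\mathcal H$ be the Hilbert space spanned by the diagrams with this inner product. Then $\mathbf M$ extends to an isometry.

Let $g$ be the single edge labelled $1$. Let $\mathcal G$ be the closed span of $g$ and the diagrams that have a nonempty connected interior and no edge $\mathsf{st}$. Let $\mathcal S$ be the closed span of the diagrams in which no interior vertex separates the terminals.

If an interior vertex separates the terminals, there is no edge $\mathsf{st}$, and all terminal-to-terminal paths pass through that vertex. The interior is then connected. This proves (3).

**A moment bound.** The formula for $m_D$ makes sense for any labelled simple graph with one or two terminals. If the graph has $r$ isolated interior vertices, then for every fixed $q$,
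$$\|m_D\|_{L^q}=O(n^{r/2}).\tag{6}$$
Indeed, each isolated interior vertex contributes a factor $\sqrt n(1+O(1/n))$. If there are none, expand a moment of even order $q$. In a nonzero term, every edge image occurs in at least two copies, and hence so does every interior vertex image. There are $O(n^{qk/2})$ such terms, which proves (6).

**Entrywise products.** Expand $m_D(i,j)m_{D'}(i,j)$ according to which interior vertices of $D$ and $D'$ receive the same index. A matching with $r$ pairs produces the glued graph with a factor $n^{-r/2}$. On each doubled edge, expand $\psi_l\psi_{l'}$ as $\mathbf 1_{l=l'}$ plus a finite combination of nonconstant labels. Choosing the constant deletes the edge.

Among interior vertices, only matched ones can become isolated. By (6), a term is $O(n^{-1/2})$ in every $L^q$ unless all of them do. In that case every interior neighbor of a matched vertex is matched. The matching is then a label-preserving isomorphism between unions of interior components, including their edges to the terminals. These components disappear, with coefficient $1+O(1/n)$. The labels on the edge $\mathsf{st}$ multiply as polynomials.

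This is the product rule for Wick polynomials. Take independent variables $\xi_C\sim\mathcal N(0,|\mathrm{Aut}(C)|)$, independent of $b$, indexed by the diagrams $C$ with nonempty connected interior and no edge $\mathsf{st}$. Send $D$ to
$$\psi_l(b)\;{:}\prod_C\xi_C{:}\,,$$
where $C$ runs over the interior components of $D$, and $l$ is the label of $\mathsf{st}$, or $0$ if that edge is absent. This map preserves inner products and the product rule. Its images, together with $1$, form an orthogonal basis of $L^2(b,(\xi_C))$. This proves (a).

The product rule also shows that any finite subfamily of $(b_{ij},(m_C(i,j))_C)$ converges in all moments, and hence in law, to the corresponding subfamily of $(b,(\xi_C)_C)$.

**Matrix products.** For $i\ne j$,
$$\sqrt n\,(\mathbf M(D)\mathbf M(D'))_{ij}=n^{-1/2}\sum_{k\ne i,j}m_D(i,k)m_{D'}(k,j).$$
Join the last terminal of $D$ to the first terminal of $D'$, and call this vertex $c$. Expand over matchings between the other vertices of the two diagrams. The outer terminals $\mathsf s,\mathsf t$ may be matched to interior vertices, but not to each other. A matching with $r$ pairs again has a factor $n^{-r/2}$. The empty matching gives the concatenation $DD'$.

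Suppose $r\ge1$. After expanding the doubled edges, let $U$ be the set of isolated interior vertices. Every vertex of $U$, and every original neighbor of such a vertex, is either matched or equal to $c$.

Some matched vertex lies outside $U$. To see this, follow a path in $D$ from a matched vertex to $\mathsf s$ that avoids $c$. Its first vertex outside $U$ is matched.

It follows that $|U|\le r$. By (6), the term is $O(n^{-1/2})$ unless $c\in U$ and exactly one matched vertex $z$ lies outside $U$. In that case all original neighbors of $U$ lie in $U\cup\{z\}$. In $D$, therefore, $z$ equals $\mathsf s$ or separates $\mathsf s$ from $c$. Since every vertex of $D$ lies on a simple $\mathsf s$–$c$ path, $U$ is exactly the part of $D$ after $z$. Likewise, it is the part of $D'$ before $z$. The matching is a label-preserving isomorphism between these two parts, and they disappear.

On the diagonal, the entrywise product rule gives
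$$(\mathbf M(D)\mathbf M(D'))_{ii}=\frac1n\sum_{k\ne i}m_D(i,k)m_{D'^*}(i,k)=\langle D,D'^*\rangle+O(n^{-1/2}).$$
Here we used the one-terminal case of (6), which bounds $n^{-1/2}\sum_km_{D''}(i,k)$ for each diagram $D''$.

Cutting at the separating vertices writes each diagram uniquely as a concatenation $P_1\cdots P_k$ of diagrams in $\mathcal S$, and automorphism counts multiply. Thus $\mathbb RI\oplus\mathcal H$ is the full Fock space over $\mathcal S$. With the empty word equal to $I$, define
$$(P_1\cdots P_k)\star(P'_1\cdots P'_l)=\sum_{r=0}^{\min(k,l)}\ \prod_{j=1}^r\langle P_{k+1-j}^*,P'_j\rangle\ P_1\cdots P_{k-r}P'_{r+1}\cdots P'_l.$$
We have shown, for finite combinations $h,h'$, that
$$\|\mathbf M(h)\mathbf M(h')-\mathbf M(h\star h')\|_F=O(1)\quad\text{in every }L^q.\tag{7}$$
Left multiplication by a self-adjoint element of $\mathcal S$ is the sum of its creation and annihilation operators. This is the Fock space construction of free semicircular systems (Voiculescu et al., 1992), which proves (b).

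**Lipschitz maps.** For a finite combination $h$ in the space of (b), all norms $\|\mathbf M(h)\|_{(q)}=(n^{-1}\mathbb E\operatorname{tr}|\mathbf M(h)|^q)^{1/q}$ are bounded in $n$. This follows by doubling $q$ from $q=2$, because (7) gives
$$\|\mathbf M(h)\|_{(2q)}^2\le\|\mathbf M(h^*\star h)\|_{(q)}+o(1).$$
By Hölder's inequality, $Q(\mathbf M(h))=\mathbf M(Q(h))$ in $\mathfrak M$ for every polynomial $Q$.

If $h$ is self-adjoint, the expected spectral measure of $\mathbf M(h)$ therefore converges in all moments to the compactly supported law of $h$. Hence $\|(f-Q)(\mathbf M(h))\|=\|(f-Q)(h)\|$. Polynomial approximation gives $f(\mathbf M(h))=\mathbf M(f(h))$.

For entrywise maps and finite combinations $h_l$, approximate $f(h_1,\dots,h_k)$ in $L^2$ by polynomials in $b$ and the finitely many $\xi_C$ involved. The entrywise product rule and convergence in all moments give the corresponding identity.

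Both kinds of maps are Lipschitz in the $L^2$ norms, for matrices and in the limit spaces. For spectral maps this is the standard tracial inequality $\|f(A)-f(B)\|_2\le L\|A-B\|_2$. Approximation by finite combinations now proves (c). ∎

### A.3 Proof of Proposition 1

**The density.** Let $W$ be free Poisson with rate $\kappa$, the limit of $\mathbf Z^\top\mathbf Z/n$. Let $\zeta$ be a standard semicircular element free from $W$. Adding $R$-transforms shows that the Cauchy transform of $W/a+\zeta$ solves
$$K(w):=w+\frac1w+\frac\kappa{a-w}=z.$$
At $z=\lambda$, this is (1).

If $\operatorname{Im}z>0$, every solution in the lower half-plane satisfies $|w|^{-2}>1+\kappa|a-w|^{-2}$. Two distinct such solutions would satisfy
$$\frac1{ww'}=1+\frac\kappa{(a-w)(a-w')},$$
contradicting Cauchy–Schwarz. A nonreal root at $z=\lambda$ is simple, so it persists when $z$ moves into the upper half-plane. Thus $p_a$ is the density of $W/a+\zeta$.

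On $\{p_a>0\}$, taking imaginary and real parts gives
$$\frac1{|w|^2}=1+\frac\kappa{|a-w|^2},\qquad\eta_a(\lambda):=\lambda-2\operatorname{Re}w=\frac{\kappa a}{|a-w|^2}.\tag{8}$$
In particular, $|w|\le1$, $p_a\le1/\pi$ and $|\lambda|\le1+(1+\kappa)/(\pi p_a)$. These bounds dominate $p_a^3$ by an integrable function, uniformly in $a$.

Continuity of polynomial roots shows that $p_a(\lambda)$ is jointly continuous, so $\int p_a^3$ is continuous for $a\ge0$. At $a=0$,
$$p_0(\lambda)=\frac{\sqrt{(4(1-\kappa)-\lambda^2)_+}}{2\pi}.$$
This gives $\chi(\gamma)\to\rho_c$ as $\gamma\to\infty$.

**Strict monotonicity.** The roots of (1) sum to $a+\lambda$. On $\{p_a>0\}$, its only real root is therefore $a+\eta_a(\lambda)>a$, and this root is simple. The function $K$ tends to $-\infty$ at $a+$ and to $+\infty$ at infinity. Hence $K'>0$ at the root, and
$$\partial_\lambda\eta_a>0.$$

Differentiating $K(w)=\lambda$ gives $\partial_aw=\partial_\lambda(\kappa/(a-w))$. By (8), the imaginary part of this equation is
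$$\partial_ap_a=\partial_\lambda(p_a\eta_a/a).$$
Along the flow $d\lambda/da=-\eta_a(\lambda)/a$, we thus have $dp_a/da=p_a\,\partial_\lambda\eta_a/a>0$. A trajectory that starts in $\{p_{a_0}>0\}$ keeps a density bounded below, and so stays bounded. It therefore exists for all $a\ge a_0$.

The flow map $L_a$ is injective and satisfies $p_a(L_a(\lambda))L_a'(\lambda)=p_{a_0}(\lambda)$. For $a>a_0$,
$$\int p_a^3\ge\int p_a(L_a(\lambda))^2\,p_{a_0}(\lambda)\,d\lambda>\int p_{a_0}^3.$$
Since $a=\sqrt{\kappa/\gamma}$, the function $\chi$ is strictly increasing.

**The function $V$.** Put $x=(W-\kappa)/\sqrt\kappa$ and $T=\sqrt\gamma\,x+\zeta=W/a+\zeta-\kappa/a$. Lemma 3 and (8) give
$$m_{\rm s}(\gamma)=\|x-\tau[x\mid T]\|^2=1-\|\tau[x\mid T]\|^2,\qquad\tau[x\mid T]=\sqrt\kappa\Big(\frac{a^2}{|a-w|^2}-1\Big),\tag{9}$$
where $w=w_a(T+\kappa/a)$. Since $|w|\le1$, we have $m_{\rm s}(0+)=1$. Thus $\chi$, $m_{\rm s}$ and $V$ are continuous at zero as well.

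For $\gamma>0$ we have $0<\chi<1$, so $V>0$. Also
$$V(\gamma)=\frac1{\mathcal F(x+\gamma^{-1/2}\zeta)}-\frac1\gamma,$$
which is nonincreasing by the free Stam inequality and scaling.

**The fixed point.** With $E=E_{\rho,t}$, system (4) is equivalent to $v=V(\gamma)$ and
$$\chi(\gamma)=1-\frac{E(V(\gamma))}{V(\gamma)}.$$
The left side increases strictly from zero. By Lemma 5, the right side is continuous, nonincreasing and contained in $[0,1-E(1)]$.

If $\kappa\ge1$, the left side tends to $1$. If $\kappa<1$, then $V(\gamma)\to0$ and the right side tends to $0$. In both cases there is exactly one crossing. The right side is jointly continuous and is nondecreasing in $\rho$ and $t$, which proves the remaining claims. ∎

### A.4 Proof of Proposition 2

**Realizing the model.** Both $\mathbf X$ and $\mathbf G$ are orthogonally invariant. Couple them with the same Haar eigenvectors, listing both sets of eigenvalues in increasing order.

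Let $q$ be the bounded nondecreasing map that transports the semicircle law to the law of $(W-\kappa)/\sqrt\kappa$. Both empirical quantile functions converge in mean square. For Lipschitz $f$, it follows that $\|\mathbf X-f(\mathbf G)\|=\|q(g)-f(g)\|$. Lemma 1(c) then gives $\mathbf X=\mathbf M(x)$ with $x=q(g)$, defined by functional calculus.

The element $x$ has trace zero and norm one. Its projection on $\mathcal S$ is a multiple of $g$, so $x\in\mathcal G$ by (3).

Generate the augmented observation at $ij$ as a measurable function of $(x_{ij},u_{ij})$, with the erasure depending on $u_{ij}$ only. Let $y$ be the same function of $(x,u)$.

The variable $x_{ij}$ is a Gaussian scale mixture whose scale tends to one. Hence $(x_{ij},u_{ij})$ converges to $(x,u)$ in total variation. Approximating by bounded Lipschitz functions, we find that for every bounded measurable $\alpha$,
$$\big(\alpha(x_{ij},u_{ij})/\sqrt n\big)_{i\ne j}=\mathbf M(\alpha(x,u))\quad\text{in }\mathfrak M.$$

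**Attainable elements.** These form a closed linear space of self-adjoint elements. It contains the bounded functions of $y$ and is stable under the maps of Lemma 1(c). We need two consequences.

- If $\omega\in\mathcal G$ is attainable, so is every $L^2$ function of $(y,\omega)$. Indeed, sums of products $\alpha(y)\beta(\omega)$, with $\alpha$ bounded and $\beta$ bounded and Lipschitz, are dense.
- If $T\in\mathcal H$ is attainable and is bounded as an operator, so is every $L^2$ spectral function of $T$.

**Entrywise step.** Start from $\omega_0=0$. Suppose that $\omega=\omega_k$ has been constructed, and write $v=v_k$, $\gamma=\gamma_k$ and $E=E_{\rho,t}(v)$.

By Lemma 1(a), the triple $(\omega,x,y)$ has the law of Definition 2 for the augmented channel. Therefore $\hat x_k=\mathbb E[x\mid y,\omega]$ is attainable and has squared error $E$. If $\gamma=0$, take $\omega_{k+1}=0$. Otherwise define
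$$T=\frac1{\sqrt\gamma}\Big(\frac{\hat x_k}E-\frac\omega v\Big),\qquad\zeta=T-\sqrt\gamma\,x=\frac1{\sqrt\gamma}\Big(\frac{\hat x_k-x}E-\frac{\omega-x}v\Big).\tag{10}$$
Both $\hat x_k-x$ and $\omega-x$ are centered and orthogonal to $\omega$. Moreover,
$$\langle\hat x_k-x,x\rangle=-E,\qquad\langle\omega-x,x\rangle=-v,\qquad\langle\hat x_k-x,\omega-x\rangle=E.$$
It follows that $\zeta$ is orthogonal to $x$ and $\omega$, and that $\|\zeta\|=1$.

Any element of $\mathcal G$ orthogonal to $x$ and $\omega$ is independent of $(x,\omega,u)$, and hence of $\zeta$. Thus $\zeta\in\mathcal G^\perp\subset\mathcal S$ and $\zeta\perp g$. By Lemma 1(b), $\zeta$ is a standard semicircular element free from $x=q(g)$. In particular, $T$ is bounded.

**Spectral step.** Put $\xi=\tau[\zeta\mid T]=2\operatorname{Re}w_a(T+\kappa/a)$, and define the attainable element
$$\omega_{k+1}=\frac1{\sqrt\gamma}\Big(T-\frac\xi{1-\chi(\gamma)}\Big).\tag{11}$$
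Lemma 3 gives
$$\tau(\xi)=0,\qquad\|\xi\|^2=\langle\xi,\zeta\rangle=1-\chi(\gamma),\qquad\langle\xi,T\rangle=\langle\zeta,T\rangle=1.$$
Substitution shows that $\omega_{k+1}$ has trace zero, is orthogonal to $\zeta$ and to $x-\omega_{k+1}$, and satisfies $\|x-\omega_{k+1}\|^2=V(\gamma)$.

The element $\omega_{k+1}$ lies in the Fock space over $\operatorname{span}(g,\zeta)$. Since it is orthogonal to $\zeta$, its projection on $\mathcal S$ is a multiple of $g$. By (3), $\omega_{k+1}\in\mathcal G$, which completes the induction.

**Convergence.** By Lemma 5 and Proposition 1, the map $v_k\mapsto v_{k+1}$ is continuous and nondecreasing on $(0,1]$, and $v_{\rho,t}$ is its only fixed point. Starting from $1$, the sequence decreases and stays above $v_{\rho,t}$. It therefore converges to $v_{\rho,t}$. ∎

### A.5 Proof of Theorem 1

We first reveal the entries of $\mathbf Y$ gradually, and then add Gaussian observations of increasing strength. Proposition 2 bounds the information gained in each stage from above. These bounds add up to the total given by Lemma 4, so each must be tight.

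**Step 1: The potential.** Define
$$\Psi(\gamma,v;\rho,t)=I_{\rm s}(\gamma)+I_{\rho,t}(v)-\tfrac12\log(1+\gamma v),$$
and let $\Psi_*(\rho,t)$ be its value at the solution of (4). By (5), $\Psi$ is $C^1$ and its derivatives in $\gamma$ and $v$ vanish at that solution.

The solution is continuous and monotone in each parameter, so the chain rule for continuous functions of bounded variation applies. Since $\Psi_*(0,0)=0$,
$$\Psi_*(\rho,0)=\int_0^\rho I_{\rm e}(v_{r,0})\,dr,\qquad\Psi_*(\rho,t)=\Psi_*(\rho,0)+\frac12\int_0^tm_{\rm s}(\gamma_{\rho,s})\,ds.\tag{12}$$

We claim that
$$\limsup_{t\to\infty}\big(\Psi_*(\rho,t)-I_{\rm s}(t)\big)\le0.\tag{13}$$
At the fixed point, write $E=E_{\rho,t}(v)=\chi(\gamma)/\gamma$. Then $\gamma-t=1/E-1/\tilde v\ge0$. Since $\tilde v\le1/t$, Lemma 5 gives $E/\tilde v\to1$, and so
$$\frac{\gamma-t}\gamma=\frac{1-E/\tilde v}{\chi(\gamma)}\to0.$$
Using $m_{\rm s}(s)\le1/s$ and (2), we obtain
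$$\Psi_*(\rho,t)-I_{\rm s}(t)\le\tfrac12\log(\gamma/t)+\rho I_{\rm e}(\tilde v)\to0.$$
This proves (13).

**Step 2: Revealing the entries.** Let $P_v(\cdot\mid\omega)$ be the output law of the original channel for input $\mathcal N(\omega,v)$. Put
$$D_v(x,\omega)=\mathrm{KL}\big(P(\cdot\mid x)\,\|\,P_v(\cdot\mid\omega)\big).$$
Convolution preserves log-concavity, so $D_v$ is convex in $\omega$. For almost every $x$, it also satisfies
$$0\le D_v(x,\omega)\le C_v(1+x^2+\omega^2).\tag{14}$$
Under the KL condition, (14) follows from convexity of KL. For a finite alphabet, discard the symbols that have probability zero for almost every $x$. Each remaining symbol has $P_v(y\mid\omega)\ge\exp(-C_v(1+\omega^2))$, which gives (14).

Let $J_n(r)$ be the mutual information at sampling rate $r$. It is a polynomial in $r$, and
$$J_n'(r)=\sum_{i<j}I(\mathbf X;y_{ij}\mid\mathbf Y_{-ij}),$$
where $\mathbf Y_{-ij}$ contains the revealed observations at all other pairs. For any function $\hat\omega_{ij}$ of $\mathbf Y_{-ij}$, nonnegativity of KL gives
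$$I(\mathbf X;y_{ij}\mid\mathbf Y_{-ij})\le\mathbb E D_v(x_{ij},\hat\omega_{ij}).$$
Taking $\hat\omega_{ij}=0$ shows that $J_n'(r)/N$ is uniformly bounded.

Fix $r<1$, and take $(\omega,v)=(\omega_k,v_k)$ from Proposition 2 with parameters $(r,0)$. Choose a procedure whose output satisfies $\|\mathbf A-\mathbf M(\omega)\|\le\varepsilon$. Let $c_L$ denote clipping to $[-L,L]$.

When $ij$ is hidden, $A_{ij}$ is a function of $\mathbf Y_{-ij}$. The event that $ij$ is hidden is independent of $(\mathbf X,\mathbf Y_{-ij})$. Therefore
$$\frac{J_n'(r)}N\le\frac1{(1-r)N}\sum_{i<j}\mathbb E\big[\mathbf 1_{ij\text{ hidden}}\,D_v(x_{ij},c_L(\sqrt nA_{ij}))\big].\tag{15}$$

We now pass to the limit in (15). By (14) and the bounded fourth moment of $x_{ij}$, the contribution of $|x_{ij}|>L'$ vanishes uniformly in $n$ as $L'\to\infty$. For $|x|\le L'$, convexity and (14) make $D_v(x,\cdot)$ uniformly Lipschitz on $[-L,L]$.

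Linear interpolation in $\omega$ then approximates the truncated integrand uniformly by finite sums of products $\alpha(x,u)\beta(\omega)$, with $\alpha$ bounded and $\beta$ bounded and Lipschitz. By A.4 and Lemma 1(c), the average of each product is asymptotically within $O(\varepsilon)$ of its expectation in the limit space. In that space, the erasure is independent of $(x,\omega)$.

Let $\varepsilon\to0$, and then remove the approximations. This gives
$$\limsup_nJ_n'(r)/N\le\mathbb ED_v(x,c_L(\omega)).$$
As $L\to\infty$, the right side tends to $I_{\rm e}(v_k)$ by dominated convergence. Now let $k\to\infty$ and integrate over $r$. The reverse Fatou lemma and (12) yield
$$\limsup_nI(\mathbf X;\mathbf Y)/N\le\Psi_*(\rho,0).\tag{16}$$

**Step 3: Adding Gaussian observations.** Let $\mathrm{MMSE}_n(s)\le1$ be the error given $(\mathbf Y,\mathbf U_s)$. Proposition 2 implies
$$\limsup_n\mathrm{MMSE}_n(s)\le m_{\rm s}(\gamma_{\rho,s}).\tag{17}$$
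We have $I(\mathbf X;\mathbf U_t)\le I(\mathbf X;\mathbf Y)+I(\mathbf X;\mathbf U_t\mid\mathbf Y)$. Apply Lemma 4 to the left side and Lemma 2 to the last term, to which the diagonal entries contribute only $O(n)$. For $0<\delta<t$,
$$I_{\rm s}(t)\le\liminf_n\left[\frac{I(\mathbf X;\mathbf Y)}N+\frac12\int_0^\delta\mathrm{MMSE}_n(s)\,ds+\frac12\int_\delta^t\mathrm{MMSE}_n(s)\,ds\right].$$

By (16) and (17), each of the three terms has an asymptotic upper bound. By (12), these bounds sum to $\Psi_*(\rho,t)$. The lower limit of each term is therefore within $\Psi_*(\rho,t)-I_{\rm s}(t)$ of its own upper bound.

The first two terms do not depend on $t$. Letting $t\to\infty$ and using (13), we conclude that
$$\frac{I(\mathbf X;\mathbf Y)}N\to\Psi_*(\rho,0),\qquad\int_0^\delta\mathrm{MMSE}_n(s)\,ds\to\int_0^\delta m_{\rm s}(\gamma_{\rho,s})\,ds.\tag{18}$$

Since $\mathrm{MMSE}_n(s)$ is nonincreasing, $\mathrm{MMSE}_n(0)$ is at least its average over $[0,\delta]$. Letting $\delta\to0$ and using continuity of the fixed point gives $\liminf_n\mathrm{MMSE}_n\ge m_*$. Proposition 2 at $t=0$ supplies the matching procedures. ∎

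### A.6 Proofs for Section 4

**Proof of Corollary 1.** Here $m_{\rm e}(v)=v\Delta/(v+\Delta)$. With $\chi_*=\chi(\gamma_*)$, the fixed-point equations give
$$\chi_*=\frac{\rho v_*}{v_*+\Delta},\qquad v_*=\frac{\Delta\chi_*}{\rho-\chi_*},\qquad m_*=v_*(1-\chi_*).$$

If $\rho>\rho_c$, then $v_*\le\Delta\rho_c/(\rho-\rho_c)\to0$. Hence $\gamma_*\to\infty$ and $\chi_*\to\rho_c$, which proves the first claim.

If $\rho<\rho_c$, then $\gamma_*<\chi^{-1}(\rho)$, so $v_*$ stays bounded away from zero. Hence $\chi_*\to\rho$ and $m_*=\chi_*/\gamma_*\to\rho/\chi^{-1}(\rho)$.

Given noiseless entries, add independent Gaussian noise of sufficiently small variance and apply Theorem 1. ∎

**Proof of Corollary 2.** The graph is a function of $\mathbf X$, so its entropy is $I(\mathbf X;\mathbf Y)$. Both limits follow from Theorem 1.

For the error bound, put $U=(\theta-\omega)/\sqrt v$. The formula for the mean of a truncated normal variable gives
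$$1-\frac{m_{\rm e}(v)}v=\mathbb E\frac{\varphi(U)^2}{\Phi(U)(1-\Phi(U))}.$$
The function $\varphi/\Phi+\varphi/(1-\Phi)$ is even, and it is convex because the normal hazard rate is convex (Sampford, 1953). It is therefore at least its value $\sqrt{8/\pi}$ at zero. Since $\mathbb E\varphi(U)=\sqrt v\,\varphi(\theta)$,
$$\sqrt{8v_*/\pi}\;\varphi(\theta)\le\chi(\gamma_*)\le2\kappa.$$
The bound follows from $m_*\le v_*$.

For the spherical model, replace $\mathbf z_i$ by $\sqrt d\,\mathbf z_i/\|\mathbf z_i\|$. Each $x_{ij}$ changes by $o(1)$ in $L^2$. The new graph $\mathbf Y^\circ$ is a function of $\mathbf X$, and each of its edges differs from that of $\mathbf Y$ with probability $o(1)$. Thus
$$H(\mathbf Y\mid\mathbf Y^\circ)+H(\mathbf Y^\circ\mid\mathbf Y)=o(N).$$
The entropies of the two graphs agree up to $o(N)$, and so do $I(\mathbf X;\mathbf U_\delta\mid\mathbf Y)$ and $I(\mathbf X;\mathbf U_\delta\mid\mathbf Y^\circ)$. Hence (18) and the MMSE lower bound carry over. Procedures are Lipschitz in Frobenius norm, so the upper bound carries over too. ∎

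**Proof of Remark 1.** At $k=0$, the element $T$ in (10) is a nonzero multiple of the centered adjacency matrix, and $\gamma_0>0$ depends only on $\theta$. By (9), every spectral function of $T$ has squared error at least $m_{\rm s}(\gamma_0)$.

Taking $a=2$ in (9) gives $m_{\rm s}(\kappa/4)\ge1-9\kappa$. For $\kappa\le4\gamma_0$, monotonicity of $\chi$ now yields
$$m_{\rm s}(\gamma_0)\ge\frac{\chi(\kappa/4)}{\gamma_0}\ge\frac{\kappa(1-9\kappa)}{4\gamma_0}.\qquad∎$$
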